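# Scheduling Alone Accelerates Overrelaxed Jacobi Multisplitting Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** Relaxed non-stationary two-stage multisplitting algorithms are studied for a (block) Jacobi outer splitting and the trivial inner splitting. The relaxation parameter $\omega$ is fixed, and only the schedule may be chosen. Let $1<\omega<2$, however close to one. For symmetric positive definite matrices with two-colored blocks, an explicit sequence of numbers of inner iterations gives the synchronous algorithm the order of convergence of optimal SOR. For uniformly elliptic $(2d+1)$-point equations on a cube, $d\ge2$, with $n$ unknowns, mesh size $h$ and point blocks, a prescribed asynchronous schedule halves every error in $n$ relaxations and $h^{-1}$ parallel steps, up to logarithmic factors. For these equations both results are of optimal order, the second up to logarithms. For $\omega\le1$, every schedule needs at least a constant times $nh^{-2}$ relaxations.

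## 1. Introduction

We consider the linear system

$$Ax=b, \tag{1.1}$$

where $A$ is symmetric positive definite of order $n$ and is partitioned into $L\times L$ blocks. Let $M=\mathrm{Diag}(A_{11},\dots,A_{LL})$, $N=M-A$, and let $G=M^{-1}N$ be the Block Jacobi matrix.

Multisplitting methods are due to O'Leary and White [13]. In their two-stage versions [15], and in the non-stationary ones [4], [5], processor $\ell$ performs $s(\ell,i)$ inner iterations in the $i$th outer iteration. Bru, Migallón, Penadés and Szyld [5] proved convergence for all choices of $s(\ell,i)$, for suitable splittings of monotone matrices and $H$-matrices, and for a relaxation parameter $0<\omega\le1$. They observed convergence for some $\omega>1$, and they left open the choice of optimal sequences $s(\ell,i)$. We show that these two matters are connected: the gain available from an optimal sequence changes abruptly at $\omega=1$.

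We use the outer splitting $A=M-N$, the corresponding partition of the identity, and the trivial inner splitting. A relaxed inner iteration is then $y\leftarrow(1-\omega)y+\omega(Gx+M^{-1}b)$. If the blocks $A_{\ell\ell}$ are diagonal, this is an inner SOR sweep. Performing it $s$ times amounts to one relaxation with the parameter

$$\theta(s)=1-(1-\omega)^s .$$

Algorithms 5 and 7 of [5] thus take the following form.

**Algorithm 1 (Synchronous).** Given $x_0$. For $i=1,2,\dots$ and $\ell=1,\dots,L$, with $\theta=\theta(s(\ell,i))$ and $s(\ell,i)\ge1$,

$$x_i^{(\ell)}=(1-\theta)\,x_{i-1}^{(\ell)}+\theta\,(Gx_{i-1}+M^{-1}b)^{(\ell)}. \tag{1.2}$$

**Algorithm 2 (Asynchronous).** Given $x_0$. At step $i=1,2,\dots$, apply (1.2) to the blocks $\ell$ in a set $J_i$, with each part $x_{i-1}^{(k)}$ replaced by $x^{(k)}_{r(k,i)}$, where $0\le r(k,i)<i$. Leave the other blocks unchanged.

A choice of $s$, $J_i$ and $r$ is a *schedule*. It is *delay-free* if $r(k,i)=i-1$ throughout. Let $x_*$ solve (1.1), and write $e_i=x_*-x_i$, $\langle u,u'\rangle=u^TAu'$ and $\|u\|^2=\langle u,u\rangle$. A schedule of $T$ steps *halves the error* if $\|e_T\|\le\frac12\|e_0\|$ for every $e_0$. Repeating it gives any accuracy.

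Our *model problem* is the following. Let $d\ge2$, let $h^{-1}$ be a power of two, and let $\Omega=\{1,\dots,h^{-1}-1\}^d$. For vectors $u$ on $\Omega$, extended by zero, define

$$u^TAu=\sum_{\{v,v'\}}\kappa_{vv'}\,(u(v)-u(v'))^2,\qquad 1\le\kappa_{vv'}\le\Lambda, \tag{1.3}$$

where the sum is over the edges of $\mathbb Z^d$. Each point is a block. The number of *relaxations* of a schedule is $\sum_i\sum_{\ell\in J_i}s(\ell,i)$.

**Theorem 1.1.** *Consider the model problem with fixed $\omega$. Among the schedules that halve the error, let $T_*$ be the least number of outer iterations of Algorithm 1, and $W_*$ the least number of relaxations of Algorithm 2. With constants depending only on $\omega$, $d$ and $\Lambda$:*

*(a) If $0<\omega\le1$, then $T_*\asymp h^{-2}$ and $W_*\asymp nh^{-2}$.*

*(b) If $1<\omega<2$, then $T_*\asymp h^{-1}$ and $n\le W_*\le Cn\log^{2d+5}n$.*

For example, take $\omega=1.01$. The synchronous schedule in (b) uses only $s=1$ and $s=2$, so each correction is within one percent of the Jacobi correction. Its order of convergence is nevertheless that of optimal SOR.

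The known ways of reaching this order change the parameters or the recurrence. SOR needs $\omega\to2$ as $h\to0$ [20]. Step size schedules need unboundedly long steps [1], [19], and second order methods carry an additional vector [11]. Rates proved for randomized asynchronous relaxation are proportional to the smallest eigenvalue, as for the Jacobi method [2], [6]. Gains from asynchronous execution have been observed in [5], [8], [17], and staleness has been interpreted as momentum in [12]. Chazan and Miranker [7] showed that some schedule of the point algorithm fails when $\omega\ge2/(1+\rho(|G|))$, a threshold which is $1+O(h^2)$ for the model problem. Our schedules make deliberate use of this instability. To our knowledge, it was not known that scheduling alone can improve the order at a fixed $\omega<2$.

Section 2 contains preliminary results. Sections 3 and 4 give the synchronous and asynchronous schedules. Section 5 contains the lower bounds and the proof of Theorem 1.1.

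## 2. Preliminaries

The letters $c$ and $C$ denote positive constants. They depend only on $\omega$ in Theorem 3.1 and Corollary 4.1, and only on $\omega,d,\Lambda$ for the model problem. We write $\|u\|_M^2=u^TMu$, and $G_Q$ for the principal submatrix of $G$ on a set $Q$.

For the model problem, $G\ge O$, its row sums are at most one, and its nonzero entries lie in $[c,1-c]$. Comparison of (1.3) with the constant coefficient case gives

$$ch^2\|u\|_M^2\le\|u\|^2\le2\|u\|_M^2,\qquad 1-\rho(G_Q)\asymp q^{-2}, \tag{2.1}$$

for every cube $Q\subseteq\Omega$ with $q$ points per side.

The first lemma is a standard subspace correction estimate; cf. [18].

**Lemma 2.1.** *Let $B_1,\dots,B_q$ be self-adjoint operators with spectra in $[0,1]$, and let $\sum_j\langle B_ju,u\rangle\ge\mu\|u\|^2$ for all $u$. For $0<\theta<2$,*

$$\|(I-\theta B_q)\cdots(I-\theta B_1)\|^2\le1-\theta(2-\theta)\mu/(4q^2).$$

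*Proof.* Put $u_j=(I-\theta B_j)u_{j-1}$ and $\Delta_j=\langle B_ju_{j-1},u_{j-1}\rangle$. Then $\|u_{j-1}\|^2-\|u_j\|^2\ge\theta(2-\theta)\Delta_j$ and $\|u_j-u_{j-1}\|\le2\Delta_j^{1/2}$. Hence

$$\langle B_ju_0,u_0\rangle^{1/2}\le\Delta_j^{1/2}+\|u_0-u_{j-1}\|\le2\sum_i\Delta_i^{1/2}.$$

Squaring and summing over $j$ gives $\mu\|u_0\|^2\le4q^2\sum_i\Delta_i$. ∎

**Lemma 2.2.** *Let $1<\omega<2$ and $C_0\ge1$. There is $C=C(\omega,C_0)$ with the following property. If $0<\varepsilon<\frac12$, $k\ge C\log(1/\varepsilon)$ and $z\in[1/C_0,1]$, there are positive integers $s_1,\dots,s_k\le C\log(k/\varepsilon)$ such that*

$$\big|\log\big(\theta(s_1)\cdots\theta(s_k)/z\big)\big|\le\varepsilon .$$

*Proof.* The numbers $l_j=-\log\theta(2j)$ are positive and comparable with $(\omega-1)^{2j}$, so $l_j\le Cl_{j+1}$. Subtract from $-\log z$ as many copies of $l_1$ as possible, then of $l_2$, and so on. Each is used a bounded number of times. After $O(\log(1/\varepsilon))$ rounds the remainder is less than $\varepsilon/2$. For the unused factors take an even $s$ with $-\log\theta(s)\le\varepsilon/(2k)$. ∎

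## 3. Synchronous Iterations

We call the partition *two-colored* if its blocks can be colored red and black so that $A_{k\ell}=O$ for distinct blocks of the same color. Then the spectrum of $G$ is symmetric about zero, and $\rho(G)<1$. The model problem is an example, and so is any positive definite block tridiagonal matrix.

Let $1<\omega<2$. Let $s_*$ be the least positive even integer with $(\omega-1)^{s_*}\le\frac14$, so that $s_*=2$ for $\omega\le\frac32$. We use three kinds of outer iteration.

- In a *plus* iteration, $s=1$ on all blocks.
- In a *minus* iteration, $s=s_*$ on all blocks.
- In a *mixed* iteration with even index $i$, $s=1$ on the red blocks and $s=s_*$ on the black ones. For odd $i$ the colors are exchanged.

Given a bound $\rho(G)\le\rho<1$, put $\theta_+=\omega$, $\theta_-=\theta(s_*)\in[\frac34,1)$, and

$$g_\pm=2\theta_\pm-1,\quad g_0=\frac{g_++g_-}2,\quad \delta=\frac{\theta_+-\theta_-}2,\quad \gamma=\frac{\sqrt{1-\rho^2}}2,\quad w_*^2=\frac{1-\gamma}{g_0}.$$

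Thus $0<g_-<1<g_+$. Two scalars, which do not depend on the iterates, generate the schedule.

**Algorithm 3 (Choice of $s(\ell,i)$).** Given an integer $\nu$. Set $w=1$ and $X=0$, and repeat the following cycle.

1. Set $\tau=w_*/g_-$ if $X\le0$, and $\tau=w_*/g_+$ otherwise.
2. Do the following $\nu$ times. If $w<\tau$, perform a plus iteration and set $w\leftarrow g_+w$. Otherwise perform a minus iteration and set $w\leftarrow g_-w$.
3. Perform a mixed iteration. Set $X\leftarrow X+\delta(w-w_*^2/w)$, and then $w\leftarrow w/w_*^2$.

**Theorem 3.1.** *Let $1<\omega<2$. There are $\nu$, $c$ and $C$, depending only on $\omega$, with the following property. If $A$ is symmetric positive definite, its partition is two-colored, and $\rho(G)\le\rho<1$, then Algorithm 1 with the schedule of Algorithm 3 satisfies*

$$\|e_i\|\le C\exp\big(-c\,i\sqrt{1-\rho}\,\big)\|e_0\|,\qquad i=0,1,\dots. \tag{3.1}$$

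*Proof. Reduction to two dimensions.* Take the singular value decomposition of the red-black block of $M^{-1/2}NM^{-1/2}$. It splits the error space into planes and lines which are mutually $A$-orthogonal and invariant under all three kinds of iteration. On a plane, with singular value $\mu\in[0,\rho]$, an iteration acts by

$$(u_R,u_B)\mapsto\big(u_R-\theta_R(u_R-\mu u_B),\ u_B-\theta_B(u_B-\mu u_R)\big).$$

A line can be regarded as a coordinate axis of a plane with $\mu=0$. It suffices to prove (3.1) on each plane.

Put $\lambda=1-\mu$ and $\sigma=\sqrt{1-\mu^2}$, so that $\sigma^2/2\le\lambda\le\sigma^2$ and $\gamma\le\sigma$. After $i$ iterations use the coordinates

$$p=\sqrt{\tfrac{1-\mu}2}\,(u_R+u_B),\qquad \hat q=(-1)^i\sqrt{\tfrac{1+\mu}2}\,(u_R-u_B).$$

The squared energy norm is $p^2+\hat q^2$. With $m=(\theta_R+\theta_B)/2$, direct substitution shows that an iteration multiplies $(p,\hat q)^T$ by

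$$\begin{pmatrix}1-m\lambda&\delta'\sigma\\-\delta'\sigma&2m-1-m\lambda\end{pmatrix}. \tag{3.2}$$

Here $\delta'=\delta$ for a mixed iteration and $\delta'=0$ otherwise. The number $2m-1$ is $g_+$, $g_-$ or $g_0$, according to the kind of iteration.

*The scalars stay bounded.* In step 2, $w$ moves geometrically toward the interval $[g_-\tau,g_+\tau)$, enters it, and remains there. Since $0<\gamma\le\frac12$, there is $\nu_0(\omega)$ such that for $\nu\ge\nu_0$ it enters in every cycle. At the start of step 3 we then have $w\ge w_*$ if $X\le0$, and $w<w_*$ if $X>0$.

For this value of $w$ in cycle $k$, put $\alpha_k=\delta w$ and $\beta_k=\delta w_*^2/w$. Then $X_{k+1}=X_k+\alpha_k-\beta_k$, and the increment is nonnegative if $X_k\le0$ and negative otherwise. Consequently

$$c\le w,\ \alpha_k,\ \beta_k\le C,\qquad |X_k|\le C, \tag{3.3}$$

with constants independent of $\nu\ge\nu_0$ and of $\rho$.

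Let $q=\hat q/w$, with the current $w$, and $z=(p,q)^T$. By (3.3), the Euclidean norm $|z|$ is equivalent to the energy norm. By (3.2), cycle $k$ maps $z$ to $K_kD_kz$, where

$$D_k=\mathrm{Diag}(d_1,d_2),\qquad K_k=\begin{pmatrix}1&\sigma\alpha_k\\-\sigma\beta_k&1-\gamma\end{pmatrix}+O(\sigma^2).$$

Each of $d_1,d_2$ is a product of $\nu$ factors $1-t\lambda$, with $t\in\{\theta_\pm,\theta_\pm/g_\pm\}\subset[\frac23,2)$.

*Small $\sigma$.* Let $\sigma\le\sigma_0$, and define

$$V_k(z)=p^2+q^2+2\xi_kpq,\qquad \xi_k=\eta-\sigma X_k,\qquad \eta=c_1\gamma/\sigma\le c_1 .$$

The constants $c_1$ and $\sigma_0\le\frac12$ will be small and independent of $\nu$. In particular we require $|\xi_k|\le\frac1{16}$.

Write $(p',q')^T=K_kz$. Since $\gamma\le\sigma$,

$$p'^2+q'^2-p^2-q^2=2\sigma(\alpha_k-\beta_k)pq-2\gamma q^2+O(\sigma^2)|z|^2,$$

$$p'q'-pq=\sigma\alpha_kq^2-\sigma\beta_kp^2-\gamma pq+O(\sigma^2)|z|^2 .$$

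The term $2\sigma(\alpha_k-\beta_k)pq$ is cancelled by $2(\xi_{k+1}-\xi_k)pq$. Also $\xi_{k+1}=\eta+O(\sigma)$. Therefore

$$V_{k+1}(K_kz)-V_k(z)=-2\gamma\big[(1-c_1\alpha_k)q^2+c_1\beta_kp^2+\eta pq\big]+O(\sigma^2)|z|^2 .$$

We have $|\eta pq|\le q^2/4+c_1^2p^2$. Choose $c_1$ so that $c_1\alpha_k\le\frac14$ and $c_1\le\beta_k/2$ for all $k$. The bracket is then at least $c|z|^2$, and

$$V_{k+1}(K_kz)\le(1-c_2\gamma+C_1\sigma^2)V_k(z), \tag{3.4}$$

where $c_2$ and $C_1$ depend neither on $\nu$ nor on a further decrease of $\sigma_0$.

Since $\lambda\le\frac14$, both $d_1$ and $d_2$ lie in $[e^{-4\nu\lambda},e^{-\nu\lambda/2}]$. With $\zeta=1-e^{-\nu\lambda}$ this gives $1-d_j^2\ge\zeta$ and $0\le1-d_1d_2\le8\zeta$. Hence

$$V_k(D_kz)\le V_k(z)-\zeta(1-8|\xi_k|)|z|^2\le(1-\zeta/4)V_k(z). \tag{3.5}$$

Now $\zeta/4\ge\min\{\nu\sigma^2/16,\,1/8\}$. Fix $\sigma_0$ with $C_1\sigma_0^2\le\frac18$, and require $\nu\ge16C_1$. Then $\zeta/4\ge C_1\sigma^2$, and (3.4) and (3.5) yield

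$$V_{k+1}(K_kD_kz)\le e^{-c_2\gamma}V_k(z).$$

*Large $\sigma$.* If $\sigma>\sigma_0$, then $\sigma_0^2/2\le\lambda\le1$, and every factor $|1-t\lambda|$ is at most $1-c$. The matrices $K_k$ are bounded independently of $\nu$. A final increase of $\nu$ gives $|K_kD_kz|\le|z|/2$.

In both cases the error after $k$ cycles is at most $Ce^{-c\gamma k}$ times the initial one. A cycle has $\nu+1$ iterations, each of bounded norm, and (3.1) follows. ∎

Formula (3.2) explains the result. A smooth component is damped only at the rate $\lambda$, but a mixed iteration turns it toward an oscillatory component through an angle of order $\sqrt\lambda$. The unstable plus iterations keep the oscillatory component alive long enough for these rotations to accumulate. Red-black SOR is the case of (3.2) with the parameters $\omega$ and $0$; cf. [20]. The cross term in $V_k$ is a familiar device [16], and the rule for $w$ and $X$ resembles sigma-delta quantization [9].

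The next result shows that $s(\ell,i)$ must depend on both indices, and that the iteration must be unstable or nearly so.

**Proposition 3.2.** *Let $A$ be symmetric positive definite, $0<\omega<2$, and let $\lambda_1\le\lambda_n$ be the extreme eigenvalues of $M^{-1}A$. Suppose that $T$ iterations of Algorithm 1 halve the error.*

*(a) If $s(\ell,i)$ is independent of $\ell$, or independent of $i$, then $T\ge1/(4\lambda_1)$.*

*(b) If $\max\{\omega,1\}\lambda_n\le2-\zeta$ with $\zeta>0$, then $T\ge\zeta/(8\lambda_1)$.*

*Proof.* Let $\Theta_i$ be the diagonal matrix of the parameters $\theta(s(\ell,i))$. In either case of (a), the product of the matrices $I-\Theta_iM^{-1}A$ has an eigenvalue $\prod_i(1-t_i)$ with $0<t_i\le2\lambda_1$. Its modulus is at least $1-2T\lambda_1$.

For (b), put $y_i=e_{i-1}-e_i$. Then

$$\|e_{i-1}\|^2-\|e_i\|^2=y_i^T(2\Theta_i^{-1}M-A)y_i, \tag{3.6}$$

which is at least $\frac\zeta2\|y_i\|_M^2$. Let $e_0$ be an eigenvector for $\lambda_1$ with $\|e_0\|_M=1$. Then $e_0^TMe_T\le\frac12$, so $\sum_i\|y_i\|_M\ge\frac12$. Summing (3.6) gives $\lambda_1\ge\zeta/(8T)$. ∎

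## 4. Asynchronous Iterations

Bounded delays remove the need for a coloring.

**Corollary 4.1.** *Let $1<\omega<2$, let $A$ be symmetric positive definite, and let $\rho(G)\le\rho<1$. There is a schedule for Algorithm 2, with one block per step, $s\in\{1,s_*\}$ and $i-r(k,i)\le4L$, such that*

$$\|e_{2Li}\|\le C(1-\rho)^{-1/2}\exp\big(-c\,i\sqrt{1-\rho}\,\big)\|e_0\|.$$

*Proof.* The matrix $\begin{pmatrix}M&-N\\-N&M\end{pmatrix}$ is two-colored, and its quadratic form is at least $1-\rho$ times that of $\mathrm{Diag}(M,M)$. Apply Theorem 3.1 to it, with right-hand side $(b,b)$ and initial vector $(x_0,x_0)$. A block update takes its own part from one half of the previous iterate and all other parts from the other half. It is therefore a step of Algorithm 2, and one outer iteration is $2L$ such steps. Finally, $\|u\|^2\le2\|u\|_M^2$. ∎

For the model problem, the choice of the sets $J_i$ gives much more.

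**Theorem 4.2.** *Consider the model problem with $1<\omega<2$ and $n>1$. There is a delay-free schedule with $s\equiv1$, independent of $b$, which halves the error in at most*

$$Ch^{-1}\log^{d+4}n\ \text{ steps},\qquad Cn\log^{2d+5}n\ \text{ relaxations}.$$

*Throughout this schedule, $\|e_i\|\le n^C\|e_0\|$.*

We first make the residual vanish outside a sparse set of points. The other points can then carry signals. Unstable cubes amplify these signals, and repeated relaxations adjust their size. In this way the iteration computes coarse grid corrections in place.

We may assume that $n$ is large, since red-black SOR suffices for bounded $n$. During a portion of the schedule starting from $\bar x$, write $y=x-\bar x$ and $f=M^{-1}(b-A\bar x)$. A relaxation at the point $v$ is then

$$y(v)\leftarrow(1-\omega)y(v)+\omega\Big(f(v)+\sum_{v'}G_{vv'}y(v')\Big). \tag{4.1}$$

**Lemma 4.3.** *There are an integer $\beta$ and a constant $C_0$, depending only on $\omega,d,\Lambda$, with the following property. Let $Q\subset\Omega$ be a cube with $2\beta+1$ points per side, let $v,v'$ be the centers of two opposite faces, and put*

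$$F_j=\sum_{i<j}\big[((1-\omega)I+\omega G_Q)^i\big]_{v'v}.$$

*For every real $z$ with $|z|\ge1$ there is $j\le C_0(1+\log|z|)$ such that $1\le F_j/z\le C_0$.*

*Proof.* By (2.1), we can choose $\beta$ so that always $\rho(G_Q)\ge1/\omega$. The matrix $P=(\omega-1)I+\omega G_Q$ is primitive, with Perron root $\chi\in[\omega,3]$. A checkerboard change of signs transforms $(1-\omega)I+\omega G_Q$ into $-P$, and $v,v'$ have the same parity. By the Perron–Frobenius theorem,

$$F_j=\sum_{i<j}(-1)^i(P^i)_{v'v}=-a_Q(-\chi)^j(1+o(1)),\qquad a_Q>0 .$$

The possible matrices $P$ form a compact family of primitive matrices. Hence $c\le a_Q\le C$, and the $o(1)$ term is at most $\frac12$ in modulus for $j\ge j_0$, uniformly. Take the least $j\ge j_0$ for which $F_j/z\ge1$. ∎

Let $k$ be a power of two with $C_2\log n\le k<2C_2\log n$, where $C_2$ is a large constant. The points of $k\mathbb Z^d\cap\Omega$ are called *nodes*. A *wire* joins two nodes at distance $k$ along an axis. It consists of the $k-1$ points strictly between them, together with the cube $Q$ of Lemma 4.3 centered at their midpoint. For $k\ge4\beta+8$, distinct wires are disjoint and have no neighboring points, and the only nodes next to a wire are its ends.

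To *fire* a wire from $v$ to $v'$, we proceed in three stages:

1. Relax the points before $Q$ in order, each a prescribed number of times.
2. Relax all points of $Q$ simultaneously, $j$ times.
3. Relax the points after $Q$ in order, each a prescribed number of times.

The first point $v_1$ and the last point $v_2$ are relaxed exactly once.

**Lemma 4.4.** *Let $C_2$ be large enough, and let $n^{-2}\le|\alpha|\le n^2$. A wire can be fired with $O(\log^2n)$ relaxations so that, if $y=f=0$ on the wire beforehand, then afterwards*

$$\omega G_{v'v_2}\,y(v_2)=\tilde\alpha\,y(v)+\omega^2G_{v'v_2}G_{v_2v'}\,y(v'), \tag{4.2}$$

*where $\tilde\alpha/\alpha>0$ and $|\log(\tilde\alpha/\alpha)|\le n^{-4}$. For arbitrary $f$, all values on the wire are at most $n^C(|y(v)|+|y(v')|+\|f\|_\infty)$ in modulus.*

*Proof.* By (4.1), a point which starts at zero and is relaxed $s$ times receives $\theta(s)$ times the weighted sum of its neighbors. Its only nonzero neighbor is its predecessor, except that $v_2$ also sees $v'$. The cube receives a constant input at one face center. Thus (4.2) holds with

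$$\tilde\alpha=\pi_0F_j\prod\theta(s),$$

where the product has $k-2\beta-4$ free factors, and $\pi_0$ is $\omega^4$ times a product of $k-2\beta$ nonzero entries of $G$.

For large $C_2$ we have $n^{-C}\le\pi_0\le n^{-2}$. Lemma 4.3, with $z=\alpha/\pi_0$, gives $j=O(\log n)$ such that $\alpha/(\pi_0F_j)\in[1/C_0,1]$. Lemma 2.2, with $\varepsilon=n^{-4}$, supplies the free factors, with each $s=O(\log n)$.

The maximum of $\|f\|_\infty$ and of the values involved grows by at most a constant factor in each step on $Q$, and in the whole treatment of each other point. There are $O(\log n)$ such events, which proves the last assertion. ∎

We call $\alpha$ the *weight* of the wire.

Let $K=8k$, and call the points of $\Gamma=K\mathbb Z^d\cap\Omega$ *terminals*. Let $\mathcal H$ be the space of vectors $u$ with $Au=0$ outside $\Gamma$. Let $Z$ be the $A$-orthogonal projection onto $\mathcal H$. Thus $Zu$ is the element of $\mathcal H$ that agrees with $u$ on $\Gamma$.

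For $m=K,2K,\dots,(2h)^{-1}$ and $o\in m\mathbb Z^d\cap\Omega$, consider the hat function

$$\varphi(v)=\prod_{a=1}^d\big(1-|v_a-o_a|/m\big)_+,\qquad\|\varphi\|^2\le Cm^{d-2}.$$

Put two hats in the same class if they have the same $m$ and their centers are congruent modulo $2m$. There are $q=O(\log n)$ classes $\Phi_1,\dots,\Phi_q$, and the hats in one class are $A$-orthogonal. On $\mathcal H$ define

$$B_ju=c_0\,m^{2-d}\sum_{\varphi\in\Phi_j}\langle u,\varphi\rangle Z\varphi .$$

These operators are self-adjoint. By Bessel's inequality, their spectra lie in $[0,1]$ if the constant $c_0$ is small. They are the pieces of a multilevel preconditioner of the type introduced in [3].

**Lemma 4.5.** *For $u\in\mathcal H$, $\ \sum_j\langle B_ju,u\rangle\ge cK^{-d}\|u\|^2$.*

*Proof.* Identify vectors with their piecewise multilinear interpolants. Let $\Pi_m$ be the $L^2$ projection onto the span of the hats of spacing $m$, with $\Pi_{1/h}=0$. We use two standard finite element estimates; see, e.g., [18]. The first is $\|u-\Pi_mu\|_{L^2}\le Cm\|u\|$. The second is $\|\sum a_\varphi\varphi\|_{L^2}^2\asymp m^d\sum a_\varphi^2$ for hats of one spacing $m\ge1$. Write

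$$u=(u-\Pi_Ku)+\sum_{m\ge K}(\Pi_m-\Pi_{2m})u .$$

Each term of the sum is a combination of hats with $\sum m^{d-2}a_\varphi^2\le C\|u\|^2$. The first term agrees on $\Gamma$ with a combination of hats of spacing $K$, whose coefficients are its values on $\Gamma$. Their squares sum to at most $CK^2\|u\|^2$.

Hence $u$ agrees on $\Gamma$ with some $\sum a_\varphi\varphi$ for which $\sum m^{d-2}a_\varphi^2\le CK^d\|u\|^2$. Since $u\in\mathcal H$, we have $\|u\|^2=\sum a_\varphi\langle u,\varphi\rangle$. The Cauchy–Schwarz inequality completes the proof. ∎

**Lemma 4.6.** *For each $j$ there is a delay-free schedule with $s\equiv1$, with $O(h^{-1}\log n)$ steps and $O(n\log^{d+2}n)$ relaxations, whose error propagation matrix is within $C/n$ of $(I-B_j)Z$ in the energy norm. During it the error grows by at most a factor $n^C$.*

*Proof. The network.* Fix $\varphi\in\Phi_j$. Measure positions from its center, in units of $k$, and let $\iota_1,\iota_2$ be the first two coordinate vectors. The terminals with $\varphi(t)>0$ are the points $t\in8\mathbb Z^d$ with $\|t\|_\infty\le8R$, where $R=m/K-1$. We lay the following directed wires, with weight one unless stated otherwise.

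1. For each such $t$, take the loop $t\to t+\iota_2\to t+\iota_1+\iota_2\to t+\iota_1\to t$. Its last wire has weight $-d_t/\omega$, with $d_t$ defined in (4.3) below.
2. Take $t+\iota_2\to t+2\iota_2$ with weight $\varphi(t)A_{tt}/\omega$, and $t-\iota_2\to t$ with weight $\varphi(t)$.
3. Join the nodes $t+2\iota_2$ by lines parallel to $\iota_1$, directed into the hyperplane with first coordinate $-8R-1$. In that hyperplane, join their ends by a shortest-path tree directed toward $o_-=-(8R+1)\iota_1+4\iota_2$.
4. Join $o_-$ to $o_+=(8R+2)\iota_1+4\iota_2$ by a straight line, one wire of which has weight $c_0m^{2-d}$.
5. From $o_+$, lead a shortest-path tree in the hyperplane with first coordinate $8R+2$, and then lines parallel to $\iota_1$, to all nodes $t-\iota_2$.

Between the two hyperplanes, the nodes in item 1 have second coordinate $0$ or $1$ modulo $8$. Those in items 3, 4 and 5 have second coordinate $2$, $4$ and $7$ modulo $8$. Thus there are no unintended intersections. All nodes are within $8R+4$ of the center, so the networks for different $\varphi\in\Phi_j$ are disjoint and lie in $\Omega$.

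Regard each terminal as a separate source and sink. The network is then acyclic, and there are at most two paths between any two nodes. Each path has $O(1/(hk))$ wires, and the product of its weights is at most $C$ in modulus. All weights are in the range of Lemma 4.4.

*Evaluation.* First relax each terminal of the networks once, so that $y(t)=\omega f(t)$. Then proceed in rounds. Fire a wire when its initial node has been relaxed, and relax a node once when all its incoming wires have fired. The terminals, as sinks, are thereby relaxed a second time. Wires in the same round are fired in parallel and do not interact. There are $O(n/k^d)$ wires and $O(1/(hk))$ rounds. The cost is therefore $O(n)$ relaxations and $O(h^{-1}\log n)$ steps. Let $E$ be the error propagation matrix of this stage.

Suppose that the stage starts from an error $e\in\mathcal H$, so that $f=0$ outside $\Gamma$. By (4.2), a node which is not a terminal receives the sum of $\tilde\alpha\,y(v)$ over its incoming wires. A terminal receives the same sum, plus $d_tf(t)$, where

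$$d_t=\omega(2-\omega)+\omega^3\sum_vG_{tv}G_{vt} \tag{4.3}$$

and $v$ runs over the three wire points next to $t$. With exact weights, the loop cancels this term, and the final value is

$$y(t)=c_0m^{2-d}\varphi(t)\sum_{t'}\varphi(t')A_{t't'}f(t')=c_0m^{2-d}\varphi(t)\langle e,\varphi\rangle .$$

That is, $Zy=B_je$.

The approximate weights change each path product by $O(n^{-3})$, and so change $y(t)$ by $O(n^{-2})\|f\|_\infty$. We have $\|f\|_\infty\le C\|e\|$ and $\|Zu\|\le C\sqrt n\max_\Gamma|u|$. It follows that

$$\|ZEZ-(I-B_j)Z\|\le C/n . \tag{4.4}$$

For an arbitrary initial error, linearity and Lemma 4.4 show that each wire and each node adds a source of size at most $n^C\|f\|_\infty$. These sources propagate along paths with bounded products. Hence $\|E\|\le n^C$, and a bound of this form holds at all intermediate steps.

*Approximation of $Z$.* A vector $u$ that vanishes on $\Gamma$ vanishes at the corners of every cell of the lattice $K\mathbb Z^d$. Joining each point to a corner by at most $dK$ edges gives $\|u\|_M^2\le CK^{d+1}\|u\|^2$. On the space of these vectors, apply Lemma 2.1 with $\theta=\omega$ to the two $A$-orthogonal projections onto the red and the black coordinates. It shows that $O(K^{d+1}\log n)$ red-black SOR sweeps on $\Omega\setminus\Gamma$ approximate $Z$ to within any prescribed negative power of $n$. Perform these sweeps before and after the evaluation. The lemma now follows from (4.4) and $\|E\|\le n^C$. ∎

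*Proof of Theorem 4.2.* By Lemmas 2.1 and 4.5, the product $(I-B_q)\cdots(I-B_1)Z$ has norm at most $1-c/\log^{d+2}n$. Some power of it, with $O(\log^{d+3}n)$ factors $I-B_j$ in all, has norm at most $\frac14$. Replace each factor by the schedule of Lemma 4.6. The total perturbation is $O(n^{-1}\log^{d+3}n)$, which is at most $\frac14$ for large $n$. The stated bounds follow. ∎

## 5. Lower Bounds

The following elementary estimates show that the preceding results are of the right order.

**Theorem 5.1.** *Consider the model problem with $0<\omega<2$. Let a schedule of $T$ steps halve the error, and put $W=\sum_i|J_i|$.*

*(a) Always $T\ge c/h$ and $W\ge n$.*

*(b) If $\omega\le1$, then $W\ge cnh^{-2}$.*

*(c) If the schedule is delay-free and no $J_i$ contains two neighbors, then $W\ge cnh^{-2}$.*

*(d) If the schedule is delay-free and $\|e_i\|\le B\|e_0\|$ for all $i$ and $e_0$, then $TW\ge cnh^{-2}/B^2$. This remains true if the parameters $\theta$ are arbitrary numbers in $[0,2]$.*

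*Proof.* (a) If a point is never relaxed, the error propagation matrix has the eigenvalue one. Thus $W\ge n$.

Let $u$ equal one on the central cube of side $1/(2h)$ and decrease linearly to zero at the boundary. Then $\|u\|^2\le Ch^{2-d}$. Starting from $e_0=u$, the error still equals one on the central cube of side $1/(4h)$ during the first $1/(8h)$ steps. By (2.1), its norm stays above $c\|u\|$. A bounded number of repetitions of the schedule goes below this value, so $T\ge c/h$.

For the other parts, let $g$ have entries $A_{vv}^{1/2}$, let $e_0=A^{-1}g$, and put $V=\|e_0\|^2$. With $u$ as above, $V\ge(g^Tu)^2/\|u\|^2\ge cnh^{-2}$. We have $g^Te_0=V$ and $g^Te_T=\langle e_0,e_T\rangle\le V/2$. The vector $y_i=e_{i-1}-e_i$ is supported on $J_i$, so

$$V^2/4\le\Big(\sum_ig^Ty_i\Big)^2\le W\sum_i\|y_i\|_M^2 . \tag{5.1}$$

(c) Here $\|y_i\|=\|y_i\|_M$. Identity (3.6), on the components in $J_i$, gives $\sum_i\|y_i\|_M^2\le CV$. Now use (5.1).

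(d) By (2.1), $\|y_i\|_M^2\le4\|M^{-1}Ae_{i-1}\|_M^2\le8B^2V$. Again use (5.1).

(b) Let $\hat e_i$ be the errors for the same sets $J_i$ and the same $e_0$, with no delays and $\theta=1$. Since $Ge_0\le e_0$ and $G\ge O$, induction gives $G\hat e_i\le\hat e_i\le\hat e_{i-1}$. Since $0<\theta(s)\le1$, a second induction gives $e_i\ge\hat e_i$, whatever the delays. Thus $g^T\hat e_T\le V/2$, and (5.1) holds for $\hat y_i=\hat e_{i-1}-\hat e_i\ge0$. The off-diagonal entries of $A$ are nonpositive, so $\|\hat y_i\|\le\|\hat y_i\|_M$. Then (3.6) gives $\sum_i\|\hat y_i\|_M^2\le V$. ∎

The order in (b) was found by Florescu, Peres and Rácz [10] for the related problem of moving mass on $\mathbb Z^d$ by toppling, extending the one-dimensional work in [14].

By (c), the simultaneous relaxation of neighbors is essential for a delay-free acceleration. Parallel execution therefore reduces the total work, and not only the time. By (d), a delay-free schedule whose error never grows cannot attain both bounds of Theorem 4.2, whatever parameters in $[0,2]$ it uses. A temporary growth by $h^{-1/2}$, up to logarithms, is unavoidable.

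*Proof of Theorem 1.1.* Let $\omega\le1$. The stationary choice $s\equiv1$ has contraction factor $1-\omega(1-\rho(G))\le1-ch^2$, which gives both upper bounds. Theorem 5.1(b) gives both lower bounds, since $W=nT$ for Algorithm 1. For $\omega>1$, combine Theorem 3.1 and (2.1) with Theorems 4.2 and 5.1(a). ∎

## 6. Conclusion

For the model problem with point blocks, we have determined the cost of optimal schedules for every fixed $\omega\in(0,2)$. The result is exact up to constants for the synchronous algorithm, and up to logarithms for the asynchronous one. For $\omega\le1$, scheduling can gain only a constant factor. For every $\omega\in(1,2)$, it reaches the order of optimal SOR in the first case and nearly that of multigrid in the second.

The schedules must be followed exactly, and we make no claim for unplanned delays. The constants deteriorate as $\omega\to1$, and Theorem 4.2 is a complexity result rather than a practical solver. Our analysis does not cover large blocks with inexact inner splittings, such as the strips with inner SOR in the experiments of [5], and we have not determined the optimal sequences for that case.
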